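\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\Set}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Ch}{\widetilde{A}}
\newcommand{\Opt}{A^\star}
\newcommand{\Param}{\Theta^\star}
\newcommand{\Est}{\widehat{\Theta}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\ab}{\mathbf{a}}
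\newcommand{\Near}{\mathbf{W}}
\newcommand{\Mean}{\mathsf{M}}
\newcommand{\Worth}{\widetilde{\mathsf{M}}}
\newcommand{\Low}{\mathsf{L}}
\newcommand{\Upp}{\mathsf{U}}
\newcommand{\Base}{\mathsf{B}}
\newcommand{\Typ}{\mathbb{T}}
\newcommand{\TypM}{\mathbb{T}^\star}
\newcommand{\TypW}{\widetilde{\mathbb{T}}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}_\delta}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\GG}{\mathsf{G}_\delta}
\newcommand{\DD}{\mathsf{D}}

\title{A Short Proof of Polylogarithmic Regret\\ for the Stochastic Linear Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an adaptive experiment is personalized, the two best actions for a user can be almost tied, and regret bounds that need a fixed gap say nothing. Hamidi and Bayati showed that, under a margin condition and a diversity condition, regret is still polylogarithmic in the horizon for their \emph{randomized OFUL} (ROFUL) family, which contains OFUL, Thompson sampling, and sieved greedy. Their proof, like the related proofs known to us, shows that the design matrix grows linearly with high probability after a burn-in period. In this paper we give a proof that skips this step. We measure time by a scalar \emph{information clock}, charge the regret of each round to the advance of the clock, and bound the total by one integral. No tail bound for the design matrix is used. Each term of the original bound is recovered up to an absolute constant, and its variance parameter and its grouped structure turn out to be unnecessary.
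\end{abstract}

\noindent\emph{Key words:} Stochastic Linear Bandit, Contextual Bandit, Margin Condition, Thompson Sampling, Potential Function

\section{Introduction}\label{sec:intro}

An adaptive experiment pays for information by sometimes taking an inferior action. The stochastic linear bandit is the basic model of this trade-off when actions have features. In each of $T$ rounds a policy picks a vector from a given set and observes a noisy linear reward. Its regret is the reward lost by not knowing the linear function.

Two standard policies are OFUL \citep{abbasi2011} and Thompson sampling (TS) \citep{russo2014,abeille2017}. Up to logarithmic factors their regret grows like $\sqrt T$, and it is polylogarithmic if the best action always leads by a fixed gap. Continuously distributed contexts leave no such gap. For that case \citet{goldenshluger2013} and \citet{bastani2020} assumed a \emph{margin condition}, which makes near-ties rare, and analyzed policies that use forced sampling.

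\citet{hamidi2020}, henceforth HB, joined these two lines of work. They defined the ROFUL family and bounded its regret in general. Their main result, Corollary~8.1, is a polylogarithmic bound for the whole family under the margin condition and a \emph{diversity condition} on the optimal actions. It gives $O(\log^2T)$ regret for OFUL and for Bayesian TS.

Most of their proof goes into a property called \emph{linear expansion}: from some time $t_0$ on, the relevant eigenvalues of the design matrix are of order $t$ with probability $1-O(t^{-2})$. To get it, they thin the rounds with auxiliary Bernoulli variables, apply the matrix Bernstein inequality on each window $[t/2,t]$, remove the rounds with large errors, take a union bound over the window, and solve an implicit inequality for $t_0$. A second lemma turns linear expansion into a regret bound.

Expected regret is a sum over rounds, so we do not have to know \emph{when} the design matrix becomes large. It suffices to know how many rounds are spent, on average, at each size. That is a first-moment question.

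\paragraph{Contributions.}
\begin{enumerate}
\item We bound the regret of ROFUL in terms of its large errors alone (Theorem~\ref{thm:main}). The proof consists of two conditional expectations and a Riemann sum, and it replaces both lemmas of HB. Its one outside ingredient is the Golden--Thompson trace inequality. It does not use optimism.
\item Counting the large errors then gives the main result of HB (Corollary~\ref{cor:main}). Section~\ref{sec:compare} compares the two bounds term by term. It also records two provisos that are implicit in the proof of HB and without which their inequality is false.
\item The general ROFUL bounds of HB and their extension to other margin exponents follow from the same steps (Section~\ref{sec:examples}). For the $O(\log^2T)$ rate, even Golden--Thompson can be avoided (Remark~\ref{rem:noGT}).
\end{enumerate}

\subsection{Other literature}

\citet{hao2020}, \citet{wu2020}, and \citet{papini2021} use diversity of the optimal actions to prove bounded regret for optimistic policies under a fixed gap. The last paper also treats margin exponents above $2$. It bounds the smallest eigenvalue by concentration, subtracts the number of suboptimal rounds, and solves for a burn-in time. \citet{song2022} prove an $O(d^2\log^2T)$ bound for two-armed LinUCB under an added anti-concentration condition, with a matching lower bound for that policy. \citet{lee2025} obtain polylogarithmic regret for a forced-sampling policy by a high-probability induction. These analyses concern particular policies. We know of no proof for the full ROFUL family other than that of HB.

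Several of our ingredients are borrowed. From HB we take the split into large and small errors, the use of the margin condition in Step~1 below, the observation that only a large error can keep a clearly optimal action out of the data, and the baseline argument in Lemma~\ref{lem:large}. Lemma~\ref{lem:clock} is the usual estimate for matrix multiplicative weights \citep{tsuda2005,warmuth2006,arora2007}. The same trace inequality underlies the tail bounds of \citet{ahlswede2002}. Following a smoothed smallest eigenvalue through its expected increments is an idea of \citet{srivastava2013}, who built on \citet{batson2012}. Our addition is to use such a quantity as the time variable in the regret sum.

\subsection{Organization}

Section~\ref{sec:setting} sets up the model and Section~\ref{sec:clock} defines the clock. Section~\ref{sec:regret} contains the main argument, and Section~\ref{sec:optimism} deduces the polylogarithmic bound. Examples and extensions are in Section~\ref{sec:examples}. The appendix contains two counterexamples, which are not needed for any of the bounds.

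\section{Problem Formulation and Notation}\label{sec:setting}

We write $x\wedge y=\min\{x,y\}$ and $\|A\|_{\Sig}^2=A^\top\Sig A$, and $\preceq$ denotes the semidefinite order.

In round $t\le T$ the policy sees a set $\Set_t\subset\IR^n$ of actions of norm at most $\ab$ and chooses $\Ch_t\in\Set_t$. It observes $\Mean(\Ch_t)$ plus $\sigma^2$-sub-Gaussian noise, where $\Mean(A):=\langle\Param,A\rangle$. The parameter $\Param$ may be fixed or random. Let $\Opt_t$ be an optimal action in $\Set_t$, and put
\[
r_t:=\Mean(\Opt_t)-\Mean(\Ch_t),\qquad \Regret(T):=\E\sum_{t=1}^Tr_t .
\]
The $\sigma$-algebra $\Hist_t$ is generated by $\Param$ and everything that happens in rounds $1,\dots,t$.

\paragraph{ROFUL algorithm.}
Fix $\lambda,\rho>0$. Let $\Est_t$ be the ridge estimate of $\Param$ after $t$ rounds, with penalty $\sigma^2/\lambda$, and define
\[
\Sig_t:=\Big(\frac1\lambda\mathbf I+\frac1{\sigma^2}\sum_{s\le t}\Ch_s\Ch_s^\top\Big)^{-1},
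\qquad
\Upp_t(A),\,\Low_t(A):=\langle\Est_{t-1},A\rangle\pm\rho\|A\|_{\Sig_{t-1}} .
\]
A ROFUL policy chooses a maximizer over $\Set_t$ of a possibly random \emph{worth function} $\Worth_t$. The confidence width at its choice is $w_t:=\Upp_t(\Ch_t)-\Low_t(\Ch_t)$.

\begin{defn}[Reasonableness]
The policy is \emph{reasonable} if there are indicator variables $\TypM_t$ and $\TypW_t$, each equal to $1$ with probability at least $1-t^{-3}$, such that for all $A\in\Set_t$,
\[
\TypM_t=1\ \Rightarrow\ \Mean(A)\in[\Low_t(A),\Upp_t(A)],
\qquad
\TypW_t=1\ \Rightarrow\ \Worth_t(A)\in[\Low_t(A),\Upp_t(A)],
\]
and $\TypM_t$ is determined by $\Hist_{t-1}$ and $\Set_t$.
\end{defn}
We set $\Typ_t:=\TypM_t\TypW_t$. Then
\begin{equation}\label{eq:atypical}
\Prob(\Typ_t=0)\le1\wedge 2t^{-3}\le t^{-2},\qquad\text{so}\qquad\sum_t\Prob(\Typ_t=0)\le2 .
\end{equation}

\paragraph{Action sets.}
Fix a level $\delta>0$. The \emph{gap} $\Delta_t$ is the infimum of the positive values of $\Mean(\Opt_t)-\Mean(A)$ over the extreme points $A$ of $\Set_t$. As in the arguments of HB, policies play extreme points, and the optimal action is unique when $\Delta_t\ge\delta$. We use these conventions only through
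\begin{equation}\label{eq:gap}
r_t>0\ \Rightarrow\ \Delta_t\le r_t,
\qquad\qquad
r_t<\delta\le\Delta_t\ \Rightarrow\ \Ch_t=\Opt_t .
\end{equation}
The \emph{near-optimal space} $\Near$ is a fixed subspace that almost surely contains every $A\in\Set_t$ with $\Mean(\Opt_t)-\Mean(A)<\delta$, for all $t$. Let $m\ge1$ be its dimension and $\Pi$ the orthogonal projection onto it. In the grouped problem of HB, $n=kd$ and $\Near$ is a sum of some of $k$ given $d$-dimensional subspaces. Here any subspace is allowed.

\begin{asmp}[Gap, margin, and diversity]\label{as:main}
There are constants $\qq,c_0,t_1\ge0$ and $\upsilon>0$ such that, almost surely, for all $t\le T$,
\begin{align}
\Prob(\Delta_t\le\delta\mid\Hist_{t-1})&\le\qq,\label{eq:q}\\
\Prob(\Delta_t\le z\mid\Hist_{t-1})&\le c_0z\qquad\text{if $0\le z\le\delta$ and $t>t_1$},\label{eq:margin}\\
\E\big[\Opt_t(\Opt_t)^\top\,\II(\Delta_t\ge\delta)\mid\Hist_{t-1}\big]&\succeq\upsilon\,\Pi.\label{eq:div}
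\end{align}
\end{asmp}
HB take $\Set_t$ independent of the past. In that case these are their three conditions on the law of $\Set_t$ for the given $\Param$. Taking traces in \eqref{eq:div} shows that $m\le\ab^2/\upsilon$.

\paragraph{Large errors.}
Round $t$ is a \emph{large error} if $J_t:=\II(r_t\ge\delta)$ equals $1$. The expected number and cost of large errors are
\[
N_\delta:=\E\sum_tJ_t,\qquad R_\delta:=\E\sum_tr_tJ_t .
\]
HB express $R_\delta$ through a \emph{gain rate} $\GG$. This means that there are functions $\mathsf V_t$ and constants $\KK,\DD_\delta\ge0$ with $\E\sum_t\mathsf V_t(\Ch_t)\le\KK$ and
\[
\E[r_t^2J_t]\le\frac{\E\,\mathsf V_t(\Ch_t)}{\GG}+\frac{\DD_\delta}{2t^2}\qquad\text{for all }t\le T.
\]
Since $r_tJ_t\le r_t^2J_t/\delta$, summing over $t$ gives
\begin{equation}\label{eq:gain}
\delta N_\delta\le R_\delta\le\frac{\KK}{\delta\GG}+\frac{\DD_\delta}{\delta}.
\end{equation}

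\section{Information Clock}\label{sec:clock}

In this section we define the quantity that will replace the round number. The smallest eigenvalue of the design matrix is a natural candidate, but one new observation need not move it at all. We therefore average over directions, with most of the weight on the least explored ones.

\begin{defn}[Information clock]
Let $x_t:=(1-J_t)\Ch_t/\ab$, a vector in the unit ball of $\Near$. With exponentials, traces, and eigenvalues taken on $\Near$, define
\[
S_t:=\sum_{s\le t}x_sx_s^\top,\qquad
P_t:=\frac{e^{-S_t}}{\tr e^{-S_t}},\qquad
\ell_t:=-\log m+\frac12\sum_{s\le t}x_s^\top P_{s-1}x_s .
\]
\end{defn}
All three are $\Hist_t$-measurable. Since $P_t$ is positive semidefinite with trace $1$, each step $\ell_t-\ell_{t-1}$ of the clock lies in $[0,\frac12]$.

\begin{lem}\label{lem:clock}
On every sample path, $\lambda_{\min}(S_t)\ge\ell_t$ for all $t\ge0$.
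\end{lem}
\begin{proof}
The Golden--Thompson inequality states that $\tr e^{F+G}\le\tr(e^Fe^G)$ for real symmetric matrices $F$ and $G$ \citep{golden1965,thompson1965}. Together with $e^{-u}\le1-u/2$ on $[0,1]$, it gives
\[
\tr e^{-S_t}\le\tr\Big(e^{-S_{t-1}}\big(\mathbf I-\tfrac12x_tx_t^\top\big)\Big)
=\big(1-(\ell_t-\ell_{t-1})\big)\tr e^{-S_{t-1}}
\le e^{-(\ell_t-\ell_{t-1})}\tr e^{-S_{t-1}} .
\]
As $\tr e^{-S_0}=m=e^{-\ell_0}$, we conclude that $e^{-\lambda_{\min}(S_t)}\le\tr e^{-S_t}\le e^{-\ell_t}$.
\end{proof}

\section{Regret Bound and Large Errors}\label{sec:regret}

In this section we bound the regret by integrating along the clock. When the clock reads $\ell$, small errors cost $O(1/\ell)$ per round. Unless large errors hold it back, the clock advances at a constant expected speed.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:main}, every reasonable ROFUL policy satisfies
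\[
\Regret(T)\le R_\delta+\delta(\qq t_1+2)
+\frac{\ab^2}{\upsilon}\Big[\delta\qq\,(N_\delta+2\log m+3)+32\,c_0\sigma^2\rho^2\log T\Big].
\]
\end{thm}

\begin{proof}
Define the nonincreasing function
\[
g(\ell):=\delta\qq\quad\text{for }\ell\le0,\qquad
g(\ell):=\delta\qq\wedge\frac{16c_0\sigma^2\rho^2}{\ell}\quad\text{for }\ell>0 .
\]

\emph{Step 1: the cost of a round.}
Let $r_t':=r_t(1-J_t)\Typ_t$. By \eqref{eq:gap} and \eqref{eq:q}, we always have $\E[r_t'\mid\Hist_{t-1}]\le\delta\qq$.

Now suppose that $\ell:=\ell_{t-1}>0$. For an action $A\in\Near$, Lemma~\ref{lem:clock} gives
\[
AA^\top\preceq\ab^2\Pi\preceq\frac{\ab^2}{\ell}S_{t-1}\preceq\frac{\sigma^2}{\ell}\Sig_{t-1}^{-1},
\qquad\text{hence}\qquad\|A\|^2_{\Sig_{t-1}}\le\frac{\sigma^2}{\ell}.
\]
If $r_t'>0$, then $\Typ_t=1$ and both $\Opt_t$ and $\Ch_t$ lie in $\Near$. Because $\Ch_t$ maximizes the worth,
\[
r_t'\le(\Mean-\Worth_t)(\Opt_t)+(\Worth_t-\Mean)(\Ch_t)
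\le2\rho\big(\|\Opt_t\|_{\Sig_{t-1}}+\|\Ch_t\|_{\Sig_{t-1}}\big)\le\frac{4\sigma\rho}{\sqrt\ell}.
\]
Put $z:=\delta\wedge(4\sigma\rho/\sqrt\ell)$, which is $\Hist_{t-1}$-measurable. By \eqref{eq:gap}, $r_t'\le z\,\II(\Delta_t\le z)$. For $t>t_1$, \eqref{eq:margin} then gives $\E[r_t'\mid\Hist_{t-1}]\le c_0z^2$.

Thus $\E[r_t'\mid\Hist_{t-1}]\le g(\ell_{t-1})$ for all $t>t_1$. Since $r_t\le r_tJ_t+\delta(1-\Typ_t)+r_t'$, \eqref{eq:atypical} yields
\begin{equation}\label{eq:step1}
\Regret(T)\le R_\delta+\delta(\qq t_1+2)+\E\sum_tg(\ell_{t-1}).
\end{equation}

\emph{Step 2: the speed of the clock.}
On every sample path,
\[
\frac{(\Opt_t)^\top P_{t-1}\Opt_t}{\ab^2}\,\II(\Delta_t\ge\delta)\le x_t^\top P_{t-1}x_t+J_t .
\]
Indeed, the left side is at most $1$, and if $J_t=0$ and $\Delta_t\ge\delta$, then $x_t=\Opt_t/\ab$ by \eqref{eq:gap}. Take conditional expectations and use \eqref{eq:div} and $\tr P_{t-1}=1$:
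\begin{equation}\label{eq:step2}
\frac{\upsilon}{\ab^2}\le\E\big[\,2(\ell_t-\ell_{t-1})+J_t\mid\Hist_{t-1}\big].
\end{equation}

\emph{Step 3: integration.}
Multiply \eqref{eq:step2} by $g(\ell_{t-1})\in[0,\delta\qq]$, take expectations, and sum:
\[
\frac{\upsilon}{\ab^2}\,\E\sum_tg(\ell_{t-1})\le2\,\E\sum_tg(\ell_{t-1})(\ell_t-\ell_{t-1})+\delta\qq N_\delta .
\]
The sum on the right is a Riemann sum of mesh at most $\frac12$. For $s\in[\ell_{t-1},\ell_t]$ we have $g(\ell_{t-1})\le g(s-\frac12)$. Also $\ell_0=-\log m$ and $\ell_T\le T$. On every path, therefore,
\[
\sum_tg(\ell_{t-1})(\ell_t-\ell_{t-1})\le\int_{-\log m-1/2}^{T}g(s)\,ds
\le\delta\qq\Big(\log m+\frac32\Big)+16c_0\sigma^2\rho^2\log T,
\]
where we split the integral at $s=1$. Substituting into \eqref{eq:step1} proves the theorem.
\end{proof}

\section{Polylogarithmic Regret of ROFUL}\label{sec:optimism}

It remains to count the large errors, and this is the only place where optimism enters. Following HB, let $\Base_t:=\sup_{A\in\Set_t}\Low_t(A)$ be the \emph{baseline}, and put
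\[
X_t:=\big(\Mean(\Opt_t)-\Base_t\big)\TypM_t,\qquad
Z_t:=\big(\Worth_t(\Ch_t)-\Base_t\big)\TypW_t .
\]
Both are nonnegative, because $\Opt_t$ maximizes $\Mean$ and $\Ch_t$ maximizes $\Worth_t$.

\begin{defn}[Optimism at a level]
Let $b\in(0,\infty]$ and $\pp\in(0,1]$. The policy is \emph{$\pp$-optimistic at level $b$} if
$\pp\,\E[(X_t\wedge b)^2]\le\E[(Z_t\wedge b)^2]$ for all $t\le T$.
\end{defn}

\begin{rem}\label{rem:opt}
Level $b=\infty$ is what HB call optimism in expectation. Their polylogarithmic bound assumes \emph{optimism in probability}: for some $\omega\in(0,1]$,
\begin{equation}\label{eq:optprob}
\Prob(Z_t\ge\omega X_t\mid\Hist_{t-1},\Set_t)\ge\pp/\omega^2 .
\end{equation}
This implies $\pp$-optimism at every level. Indeed, the conditioning determines $X_t$, and on the event in \eqref{eq:optprob} we have $(Z_t\wedge b)^2\ge\omega^2(X_t\wedge b)^2$.
\end{rem}

Define
\[
\Lambda:=n\log\Big(1+\frac{T\lambda\ab^2}{n\sigma^2}\Big),\qquad
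h:=\frac{\lambda\ab^2}{\sigma^2}\wedge\frac{\delta^2}{2\sigma^2\rho^2}.
\]

\begin{lem}[Number of large errors]\label{lem:large}
A reasonable ROFUL policy that is $\pp$-optimistic at level $\delta$ satisfies
\[
N_\delta\le2+\frac{8(1+h)\sigma^2\rho^2\Lambda}{\pp\,\delta^2}.
\]
\end{lem}

Inserting this lemma and \eqref{eq:gain} into Theorem~\ref{thm:main} gives the result we set out to prove.

\begin{cor}[Polylogarithmic regret]\label{cor:main}
Let Assumption~\ref{as:main} hold. Consider a reasonable ROFUL policy that is optimistic in probability, or merely $\pp$-optimistic at level $\delta$. Then, for any gain rate of the policy,
\begin{equation}\label{eq:final}
\Regret(T)\le\frac{\KK}{\delta\GG}+\frac{\DD_\delta}{\delta}+\delta(t_\star\qq+2)
+\frac{32\,c_0\ab^2\sigma^2\rho^2}{\upsilon}\log T,
\end{equation}
where
\[
t_\star:=t_1+\frac{\ab^2}{\upsilon}(5+2\log m)+\frac{8(1+h)\ab^2\sigma^2\rho^2\Lambda}{\pp\,\upsilon\,\delta^2}.
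\]
\end{cor}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $Y_t:=(\Base_t-\Low_t(\Ch_t))\TypW_t\ge0$. Reasonableness gives $r_t\Typ_t\le X_t+Y_t$ and $Z_t+Y_t\le w_t$. So $\pp$-optimism at a level $b$ implies
\begin{equation}\label{eq:square}
\begin{split}
\E\big[(r_t\wedge b)^2\Typ_t\big]&\le2\,\E\big[(X_t\wedge b)^2+(Y_t\wedge b)^2\big]\\
&\le\frac2\pp\,\E\big[(Z_t\wedge b)^2+(Y_t\wedge b)^2\big]\le\frac2\pp\,\E\big[w_t^2\wedge2b^2\big].
\end{split}
\end{equation}
We sum the widths by the usual elliptical potential argument \citep{abbasi2011}. Put $u_t:=\|\Ch_t\|^2_{\Sig_{t-1}}/\sigma^2$. Then $w_t^2=4\sigma^2\rho^2u_t$ and $u_t\le\lambda\ab^2/\sigma^2$. Moreover $1+u_t=\det\Sig_{t-1}/\det\Sig_t$, so the AM--GM inequality gives $\sum_t\log(1+u_t)=\log\det(\lambda\Sig_T^{-1})\le\Lambda$. Applying $v\le(1+v)\log(1+v)$ to $v=u_t\wedge h$, we obtain
\begin{equation}\label{eq:ellip}
\sum_t(w_t^2\wedge2\delta^2)=4\sigma^2\rho^2\sum_t(u_t\wedge h)\le4(1+h)\sigma^2\rho^2\Lambda .
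\end{equation}
Finally, $J_t\le(1-\Typ_t)+(r_t\wedge\delta)^2\Typ_t/\delta^2$. Sum the expectations and apply \eqref{eq:atypical}, \eqref{eq:square} with $b=\delta$, and \eqref{eq:ellip}.
\end{proof}

\subsection{Comparison with the original bound}\label{sec:compare}

Section~8.2 of HB works with $n=kd$ and, implicitly, $\sigma=1$. Their Corollary~8.1 combines the two lemmas of that section into\footnote{The printed corollary drops the factors $c_0$ and $1/\delta$ that appear in the lemma it is read off from, and it has $c_2$ in place of $c_1=6$. We follow the lemma. In $t_0'$, HB write the elliptical potential as $kd\log(\lambda+T\ab^2/d)$, which can be negative. We use its form $\Lambda$ from their Section~3. This is at most twice the printed expression whenever $\lambda\ge1$ or $T\ab^2\ge d$.}
\begin{equation}\label{eq:HB}
\Regret(T)\le\frac{\KK}{\delta\GG}+\frac{\DD_\delta}{\delta}+\delta(t_0\qq+7)+16\,c_0c_2\ab^2\rho^2\log T .
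\end{equation}
Here $t_0=\max\{k,d,t_0',3t_0''\log t_0''\}$, with
\[
t_0'=\frac{16\ab^2\rho^2\Lambda}{\pp\upsilon\omega^2\delta^2},\qquad
t_0''=\frac{32\psi^2+16\upsilon\ab^2/3}{\pp\upsilon^2},
\]
and $\psi^2$ bounds the variance of the random matrix in \eqref{eq:div}. The margin condition is required from round $t_0$ on, so $t_1\le t_0$. Their proof arrives at $c_2=4/(\pp\upsilon)$, while their statement prints $1/(4\pp\upsilon)$.

The first two terms of \eqref{eq:final} and \eqref{eq:HB} are identical. Our last term is $\pp/2$ times theirs, or $8\pp$ times theirs with the printed $c_2$. For the third term, $t_0''\ge16\ab^2/(3\upsilon)\ge16m/3$, so the middle summand of $t_\star$ is at most $3t_0''\log t_0''$. If $h\le1$, its last summand is at most $t_0'$, and hence $t_\star\le3t_0$. Thus \eqref{eq:final} recovers every term of \eqref{eq:HB} up to an absolute constant, and it involves neither $\psi$ nor $\omega$.

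This comparison has two provisos. Both are also used in the proof of HB.
\begin{enumerate}
\item If $\Param$ is random, the hypotheses are understood conditionally on $\Param$. HB need this to apply Bernstein's inequality, because all of their summands depend on $\Param$. For fixed $\Param$ there is no distinction.
\item We took $h\le1$. This holds if $\lambda\ab^2\le\sigma^2$, and for any $\lambda$ once $\sigma\rho\ge\delta$. HB apply the elliptical potential bound without its truncation, which needs a condition of this kind. Corollary~\ref{cor:main} itself holds for every $h$.
\end{enumerate}
Appendix~\ref{sec:counter} shows that \eqref{eq:HB} can fail by an unbounded factor if either proviso is dropped. Theorem~\ref{thm:main} still applies in those examples, since it involves neither optimism nor $h$.

\section{Examples and Extensions}\label{sec:examples}

In this section we make the gain rate explicit, check optimism for the standard policies, and give two variations of the proof.

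\subsection{General bounds for ROFUL}\label{sec:general}

The boundedness assumption of HB provides a constant $\DD$ such that $\E[r_t^2\,\II(E)]\le\DD\eta/4$ whenever $\Prob(E)\le\eta$ and $T^{-2}\le\eta\le1$. If $\|\Param\|_2\le\theta$, one can take $\DD=16\ab^2\theta^2$. For a reasonable policy that is $\pp$-optimistic at level $\infty$, \eqref{eq:atypical} and \eqref{eq:square} give
\[
\E[r_t^2]\le\frac2\pp\,\E[w_t^2]+\frac{\DD}{2t^2}.
\]
This is the gain-rate theorem in Section~5 of HB, with $\mathsf V_t=(\Upp_t-\Low_t)^2$, $\GG=\pp/2$, and $\DD_\delta=\DD$. Small errors cost at most $\delta\qq$ per round as soon as $\Prob(\Delta_t\le\delta)\le\qq$. So \eqref{eq:gain} and the Cauchy--Schwarz inequality give, respectively,
\[
\Regret(T)\le\frac{2\KK}{\delta\pp}+\frac{\DD}{\delta}+T\delta\qq,
\qquad
\Regret(T)\le\sqrt{\Big(\frac{2\KK}{\pp}+\DD\Big)T}\,.
\]
These two bounds use neither \eqref{eq:margin}, \eqref{eq:div}, nor the form of $\Low_t$ and $\Upp_t$. For our confidence bounds, the proof of \eqref{eq:ellip} without the cap shows that $\KK=4(\sigma^2+\lambda\ab^2)\rho^2\Lambda$ is admissible. With the other parameters fixed and $\rho\ge1$, the bound \eqref{eq:final} is therefore $O(\rho^2\log T)$.

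\subsection{OFUL, sieved greedy, and TS}

Suppose that $\|\Param\|_2\le\theta$, and let $\rho_0:=\sqrt{\Lambda+6\log T}+\theta/\sqrt\lambda$. By Theorem~2 of \citet{abbasi2011}, the event $\|\Est_{t-1}-\Param\|_{\Sig_{t-1}^{-1}}\le\rho_0$ has probability at least $1-T^{-3}$. Let $\TypM_t$ be its indicator. The following checks, adapted from HB, give optimism at every level.
\begin{itemize}
\item \emph{OFUL} has $\rho=\rho_0$, $\Worth_t=\Upp_t$, and $\TypW_t=1$. Then $Z_t\ge X_t$, so $\pp=1$.
\item \emph{Sieved greedy} has $\rho=\rho_0$ and plays an action with $\Upp_t(\Ch_t)-\Base_t\ge\alpha(\sup_A\Upp_t(A)-\Base_t)$, where $\alpha\in(0,1]$. Give that action worth $\Upp_t$ and all others worth $\Low_t$, and take $\TypW_t=1$. Then $Z_t\ge\alpha X_t$, so $\pp=\alpha^2$.
\item \emph{Bayesian TS} has $\Worth_t(A)=\langle\widetilde\Theta_t,A\rangle$ for a posterior sample $\widetilde\Theta_t$. Take $\rho=\rho_0$, and define $\TypW_t$ from $\widetilde\Theta_t$ as $\TypM_t$ is defined from $\Param$. Then $Z_t$ and $X_t$ have the same law, so $\pp=1$. Condition \eqref{eq:optprob} is not needed.
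\item \emph{Inflated TS} samples $\widetilde\Theta_t\sim\mathcal N(\Est_{t-1},\rho_0^2\Sig_{t-1})$ instead. Take $\rho=\rho_0(\sqrt n+\sqrt{6\log(3T)})$, and let $\TypW_t$ indicate $\|\widetilde\Theta_t-\Est_{t-1}\|_{\Sig_{t-1}^{-1}}\le\rho$. This event fails with conditional probability at most $(3T)^{-3}$. If $\TypM_t=1$, then $\Worth_t(\Opt_t)\ge\Mean(\Opt_t)$ with conditional probability at least $\Prob(\mathcal N(0,1)\ge1)>0.15$. So \eqref{eq:optprob} holds with $\omega=1$ and $\pp=0.1$.
\end{itemize}
Under Assumption~\ref{as:main}, the first three policies thus have regret $O(\log^2T)$. The larger radius of the fourth gives $O(\log^3T)$, in \eqref{eq:final} and in \eqref{eq:HB} alike.

\subsection{Two variations}

\begin{rem}[Other margin exponents]
Suppose that \eqref{eq:margin} holds with $c_0z^\tau$ in place of $c_0z$, for some $\tau>0$. Step~1 then gives $g(\ell)=\delta\qq\wedge c_0(4\sigma\rho/\sqrt\ell)^{1+\tau}$ for $\ell>0$, and Steps~2 and~3 are unchanged. The last term of \eqref{eq:final} becomes
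\[
\frac{2c_0\ab^2}{\upsilon}\,(4\sigma\rho)^{1+\tau}\int_1^Ts^{-(1+\tau)/2}\,ds .
\]
This is the dependence on $\rho$ and $T$ stated in Remark~8.4 of HB.
\end{rem}

\begin{rem}[A proof without Golden--Thompson]\label{rem:noGT}
Let $s_t$ be the top eigenvalue of $\Pi\Sig_{t-1}\Pi$, let $v_t$ be a corresponding unit eigenvector, and put $\gamma_t:=\delta^2\wedge16\ab^2\rho^2s_t$. Every action $A\in\Near$ satisfies
\[
s_t\langle v_t,A\rangle^2\le\|A\|^2_{\Sig_{t-1}}\le s_t\ab^2 .
\]
By the upper bound, Step~1 holds with $c_0\gamma_t$ in place of $g(\ell_{t-1})$. Now run Step~2 with $v_tv_t^\top$ in place of $P_{t-1}$, multiply by $\gamma_t$, and use the lower bound:
\[
\frac{\upsilon}{\ab^2}\,\E\gamma_t\le\E\big[\gamma_t(\langle v_t,x_t\rangle^2+J_t)\big]\le\E\big[(\delta^2\wedge4w_t^2)+\delta^2J_t\big].
\]
Summing with \eqref{eq:ellip} and Lemma~\ref{lem:large} gives $\sum_t\E\gamma_t\le3\delta^2(t_\star-t_1)$. Hence
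\[
\Regret(T)\le R_\delta+\delta(\qq t_1+2)+3c_0\delta^2(t_\star-t_1).
\]
This is again $O(\rho^2\log T)$. It implies \eqref{eq:final} within a factor of $3$ when $\qq=c_0\delta$, the value suggested by the margin condition. The clock serves to retain the sharper bound when $\qq$ is much smaller than $c_0\delta$.
\end{rem}

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24, 2011.

\bibitem[Abeille and Lazaric(2017)]{abeille2017}
M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{Electronic Journal of Statistics} 11:5165--5197, 2017.

\bibitem[Ahlswede and Winter(2002)]{ahlswede2002}
R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory} 48:569--579, 2002.

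\bibitem[Arora and Kale(2007)]{arora2007}
S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.

\bibitem[Bastani and Bayati(2020)]{bastani2020}
H.~Bastani and M.~Bayati. Online decision making with high-dimensional covariates. \emph{Operations Research} 68:276--294, 2020.

\bibitem[Batson et~al.(2012)]{batson2012}
J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} 41:1704--1721, 2012.

\bibitem[Golden(1965)]{golden1965}
S.~Golden. Lower bounds for the Helmholtz function. \emph{Physical Review} 137:B1127--B1128, 1965.

\bibitem[Goldenshluger and Zeevi(2013)]{goldenshluger2013}
A.~Goldenshluger and A.~Zeevi. A linear response bandit problem. \emph{Stochastic Systems} 3:230--261, 2013.

\bibitem[Hamidi and Bayati(2020)]{hamidi2020}
N.~Hamidi and M.~Bayati. A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152, 2020.

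\bibitem[Hao et~al.(2020)]{hao2020}
B.~Hao, T.~Lattimore, and C.~Szepesv\'ari. Adaptive exploration in linear contextual bandit. \emph{AISTATS}, 2020.

\bibitem[Lee et~al.(2025)]{lee2025}
H.~Lee, T.~Hwang, and M.~Oh. Lasso bandit with compatibility condition on optimal arm. \emph{ICLR}, 2025. arXiv:2406.00823.

\bibitem[Papini et~al.(2021)]{papini2021}
M.~Papini, A.~Tirinzoni, M.~Restelli, A.~Lazaric, and M.~Pirotta. Leveraging good representations in linear contextual bandits. \emph{ICML}, 2021. arXiv:2104.03781.

\bibitem[Russo and Van~Roy(2014)]{russo2014}
D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research} 39:1221--1243, 2014.

\bibitem[Song and Zhou(2022)]{song2022}
Y.~Song and M.~Zhou. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735, 2022.

\bibitem[Srivastava and Vershynin(2013)]{srivastava2013}
N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability} 41:3081--3111, 2013.

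\bibitem[Thompson(1965)]{thompson1965}
C.~J. Thompson. Inequality with applications in statistical mechanics. \emph{Journal of Mathematical Physics} 6:1812--1813, 1965.

\bibitem[Tsuda et~al.(2005)]{tsuda2005}
K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{Journal of Machine Learning Research} 6:995--1018, 2005.

\bibitem[Warmuth and Kuzmin(2006)]{warmuth2006}
M.~K. Warmuth and D.~Kuzmin. Online variance minimization. \emph{COLT}, 2006.

\bibitem[Wu et~al.(2020)]{wu2020}
W.~Wu, J.~Yang, and C.~Shen. Stochastic linear contextual bandits with diverse contexts. \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix
\section{Additional Proofs}\label{sec:counter}

We show that neither proviso in Section~\ref{sec:compare} can be removed from \eqref{eq:HB}. In both examples $n=\ab=\sigma=\rho=\qq=1$, the noise is zero, and $T$ is large. Let $\kappa:=T^{-1/2}$. Let the $\xi_t$ be independent, equal to $1$ with probability $\kappa$ and to $\frac12$ otherwise.

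\begin{exmp}[Conditioning on $\Param$]
Let $\Param,\zeta_1,\zeta_2,\dots$ be uniform random signs, independent of each other and of the $\xi_t$. Put $\Set_t=\{0,\zeta_t\xi_t\}$, $\lambda=\delta=1$, and $\Worth_t(A)=-|A|$. The policy always plays $0$. Its confidence intervals stay equal to $[-|A|,|A|]$, so it is reasonable, and $\Base_t=Z_t=0$.

Given the observations and $\Set_t$, but not $\Param$, we have $X_t=0$ with probability $\frac12$. So the version of \eqref{eq:optprob} that does not condition on $\Param$ holds with $\omega=1$ and $\pp=\frac12$.

Assumption~\ref{as:main} holds with $t_1=0$, $c_0=2$, and $\upsilon=\kappa/2$, and we can take $\psi^2=\kappa$. The choice $\mathsf V_t\equiv\kappa$ gives $\GG=1$, $\DD_\delta=0$, and $\KK=\sqrt T$. The right side of \eqref{eq:HB} is then $O(\sqrt T\log T)$, while the regret is at least $T/4$.
\end{exmp}

\begin{exmp}[Large $h$]
For $Q\ge4$, let $\Param=Q/2$, $\delta=Q/4$, $\varepsilon_t=Q^{t-T-1}$, $\lambda=\varepsilon_0^{-2}$, and $\Set_t=\{\varepsilon_t,\xi_t\}$. Give $\varepsilon_t$ worth $\Upp_t$ and $\xi_t$ worth $\Low_t$. Without noise, $\Est_t=\Param(1-\Sig_t/\lambda)\ge0$, and
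\[
|\Est_t-\Param|\le\Param\sqrt{\Sig_t/\lambda}\le\sqrt{\Sig_t}.
\]
So the confidence intervals always contain the means, and the policy is reasonable.

If the policy has played $\varepsilon_1,\dots,\varepsilon_{t-1}$, then $\Sig_{t-1}^{-1}=\sum_{s=0}^{t-1}\varepsilon_s^2\le2\varepsilon_{t-1}^2$. Therefore $\Upp_t(\varepsilon_t)\ge Q/\sqrt2>\Mean(\xi_t)$. By induction the policy always plays $\varepsilon_t$, and \eqref{eq:optprob} holds with $\omega=\pp=1$.

Now $r_t=\Delta_t=2\delta(\xi_t-\varepsilon_t)$ lies in $[\delta/2,2\delta]$, and it is at least $\delta$ exactly when $\xi_t=1$. So we may take $t_1=0$, $c_0=2/\delta$, and $\upsilon=\psi^2=\kappa$. The choice $\mathsf V_t\equiv4\kappa\delta^2$ gives $\GG=1$, $\DD_\delta=0$, and $\KK=4\delta^2\sqrt T$. As $Q\to\infty$ with $T$ fixed, both $t_0'$ and the last term of \eqref{eq:HB} tend to $0$. For large $Q$ the right side of \eqref{eq:HB} is thus $O(\delta\sqrt T\log T)$, while the regret is at least $\delta T/2$.
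\end{exmp}

\end{document}
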